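\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[section]{algorithm}
\usepackage{algpseudocode}

\newcommand{\bA}{\bar{A}}
\newcommand{\bB}{\bar{B}}
\newcommand{\bC}{\bar{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{prop}[theorem]{Proposition}

\title{\LARGE\bf Online Constrained Minimum Input Selection for Structural Controllability under Link Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study minimum cost constrained input selection for a structured system whose links fail over time. After each failure, inputs must be added from a given set of $m$ candidates so that the system stays structurally controllable. Purchases are irrevocable and failed links are not restored. The failure sequence is unknown but fixed in advance, and the full candidate set always suffices. Let $\Delta-1$ be the largest number of non-top linked strongly connected components that one input influences at any one time. We give a randomized polynomial time algorithm whose expected cost is $O(\log m\log\Delta)$ times the optimum in hindsight, whatever the number of states, the number of failures and the costs. For $(\log m)^2\leqslant\Delta\leqslant m$ we prove a matching lower bound for every randomized algorithm. It allows unlimited computation and uses no complexity assumption. The same construction gives an unconditional $\Omega(\log m\log N)$ lower bound for randomized online set cover with $m$ sets and $N$ requests, for $(\log m)^2\leqslant N\leqslant m$. For systems that remain irreducible and have unit costs, we determine the optimal ratio exactly.
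\end{abstract}

\section{Introduction}\label{sec:intro}
Let $\dot x=Ax+Bu$ be a system with $n$ states and $m$ candidate inputs, where only the zero patterns of $A$ and $B$ are known. Installing an input has a price. A cheapest input set that makes the system controllable usually has no redundancy, so the loss of one link can make it insufficient. We ask what it costs to \emph{keep} the system controllable while links fail, compared with a designer who knew all the failures beforehand. Two examples illustrate the question.

\subsection{Electrical Network Example}
During the life of an electrical network, branches burn out or are taken out of service. A part of the network may then be cut off from every installed source, and the operator must install another source at a permitted location. The money spent on earlier sources is not recovered. Two locations that repair today's fault equally well may fare very differently after tomorrow's.

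\subsection{Complex Network Example}
Take $m$ players who all influence one another and themselves, with one input of unit cost for each player. Any single input controls the network. Suppose that the selected input loses its link, then its replacement does, and so on. The designer pays $m$, although every choice was optimal when made and the last input alone would have sufficed. Every deterministic rule has such a failure sequence. Choosing replacements at random reduces the expected cost to about $\ln m$. In a general network, failures also split components and create dilations, and one input can serve many purposes at once.

Structural controllability was introduced by Lin \cite{Lin}. Selecting a minimum input set from a given input matrix is NP-hard \cite{PKA}. Moothedath, Chaporkar and Belur \cite{MCB} gave a $\Delta$-approximation for the weighted problem, \emph{minimum cost constrained input selection} (minCCIS). Their parameter $\Delta$ is recalled in Section~\ref{sec:graph}. The problem is an instance of submodular cover with marginal values at most $\Delta$, so Wolsey's greedy algorithm \cite{Wol} has ratio $1+\ln\Delta$. This order is optimal unless P${}={}$NP \cite{Tre}. All these results concern one fixed system. Recent work on failures considers actuator placements that are made robust in advance \cite{WD}, and the online acquisition of a resource pool that tolerates failures \cite{Res}. In our problem the failures themselves arrive online.

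The closest earlier work is on online covering. For online set cover with $m$ sets and $N$ elements, Alon, Awerbuch, Azar, Buchbinder and Naor \cite{AAABN} obtained the ratio $O(\log m\log N)$. They also proved a lower bound for deterministic algorithms that matches it up to doubly logarithmic factors. For randomized algorithms, the matching bound of Feige and Korman \cite{Kor} applies only to polynomial time and assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$. We are not aware of an earlier unconditional bound of this order. The online submodular cover algorithm of Gupta and Levin \cite{GL} applies to our problem and gives $O(\log m\log(nT))$ over $T$ steps. For maintaining a base of one fixed matroid of rank $r$ under changing costs, Gupta, Talwar and Wieder \cite{GTW} obtained $O(\log m\log r)$. Link failures change the matroid itself.

Write $H_m=1+\frac12+\cdots+\frac1m$. The contributions of this paper are the following.

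\noindent$\bullet$ We show that all dilations can be removed online at an expected cost of at most $4H_m$ times the optimum. The result holds for every sequence of matroids of equal rank whose rank functions decrease (see Theorem~\ref{th:greedy}).

\noindent$\bullet$ We give a randomized polynomial time algorithm for online minCCIS with competitive ratio $O(\log m\log\Delta)$. The ratio does not otherwise depend on $n$ or $T$ (see Theorem~\ref{th:upper}).

\noindent$\bullet$ For $(\log m)^2\leqslant\Delta\leqslant m$, we prove that every randomized algorithm has ratio $\Omega(\log m\log\Delta)$, regardless of its running time (see Theorem~\ref{th:lower}). This also gives an unconditional lower bound for online set cover (see Corollary~\ref{cor:osc}).

\noindent$\bullet$ We find the exact ratio for systems that remain irreducible and have unit costs, and the exact ratio for deterministic algorithms (see Corollaries~\ref{cor:irr} and~\ref{cor:det}).

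\noindent$\bullet$ For every sufficiently large constant $\Delta$, we show that the order $\log m\log\Delta$ is optimal in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (see Proposition~\ref{prop:const}).

Several tools are borrowed. Treating matching and accessibility in two stages follows \cite{MCB}. The random order argument is a backwards analysis \cite{Sei}. The fractional update and its independent rounding come from \cite{AAABN,BN}, and discarding a random half of the candidates is a standard device in lower bounds \cite{Kor}. The new ingredient of our lower bound is the use of a locally decodable code \cite{KT}. It lets a few fresh random bits force purchases throughout the network, while one small input set remains valid for the whole sequence.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:graph} collects the graph theoretic facts. Section~\ref{sec:greedy} treats dilations, and Section~\ref{sec:alg} gives the full algorithm. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:cases} discusses special cases and Section~\ref{sec:conclu} concludes.

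\section{Problem Formulation}\label{sec:problem}
A \emph{structured system} is a pair $\bA\in\{0,\star\}^{n\times n}$, $\bB\in\{0,\star\}^{n\times m}$. We call its $\star$ entries \emph{links}. A realization is a pair of real matrices $(A,B)$ that vanish outside the links. Throughout, $m\geqslant2$, $U=\{1,\ldots,m\}$, and $\log$ has base two.

\begin{defn}
A structured system is structurally controllable if it has a controllable realization. A set $I\subseteq U$ is feasible for $(\bA,\bB)$ if the system that keeps only the columns of $\bB$ in $I$ is structurally controllable.
\end{defn}

Input $j$ has cost $p(j)\geqslant0$, and $p(I)=\sum_{j\in I}p(j)$. The problem minCCIS asks for a feasible set of least cost.

A \emph{failure sequence} is a sequence $(\bA_t,\bB_t)$, $t=0,\ldots,T$, in which each system is obtained from the previous one by changing some links to zero. Any number of links of either matrix may fail in one step. We assume that $(\bA_T,\bB_T)$ is structurally controllable.

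\begin{prob}[Online minCCIS]\label{prob:online}
The costs are given, and a failure sequence is revealed one system at a time. At time $t$, without knowing $T$ or the later systems, select a set $I_t$ that is feasible for $(\bA_t,\bB_t)$, subject to $I_0\subseteq I_1\subseteq\cdots\subseteq I_T$. The cost is $p(I_T)$.
\end{prob}

Let $I^\star$ be an optimal solution of minCCIS for $(\bA_T,\bB_T)$, and let $p^\star=p(I^\star)$. A realization of the last system is a realization of every earlier one. Hence $I^\star$ is feasible at all times, and $p^\star$ is the optimal cost for a designer who knows the sequence.

\begin{defn}
A randomized algorithm is $\rho$-competitive on a class of instances if $\E\,p(I_T)\leqslant\rho\,p^\star$ for every instance in the class.
\end{defn}

In this definition the failure sequence does not depend on the random choices of the algorithm. Deterministic algorithms are treated in Corollary~\ref{cor:det}.

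\section{Graph Theoretic Results for Structural Controllability}\label{sec:graph}

\begin{table}[t]
\centering
\caption{Key Notations}\label{tab:not}
\begin{tabular}{|l|l|}
\hline
$\D(\bA_t)$ & state digraph at time $t$\\\hline
$\Gamma_t(\cN)$ & inputs linked to the SCC $\cN$ at time $t$\\\hline
$\delta_t(S)$ & number of unmatched states with inputs $S$\\\hline
$\prec$ & random order of the inputs\\\hline
$G_t$ & greedy set at time $t$\\\hline
$y^t,\ R_t$ & fractional cover and its rounding\\\hline
$I^\star,\ p^\star$ & optimal set and cost in hindsight\\\hline
\end{tabular}
\end{table}

Table~\ref{tab:not} lists the main notation. The state digraph $\D(\bA_t)$ has vertices $x_1,\ldots,x_n$ and an edge $(x_j,x_i)$ whenever $(\bA_t)_{ij}=\star$. A strongly connected component (SCC) is \emph{non-top linked} if no edge enters it from another SCC. For such a component $\cN$, let $\Gamma_t(\cN)$ be the set of inputs with a link to a state of $\cN$ at time $t$. Define
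\[
\Delta_t=1+\max_{j\in U}\big|\{\cN:j\in\Gamma_t(\cN)\}\big|,\qquad \Delta=\max_t\Delta_t ,
\]
where $\cN$ ranges over the non-top linked SCCs at time $t$. The number $\Delta_t$ is the maximum in-degree of an input vertex in the flow network of \cite{MCB}. Note that $\Delta\geqslant2$.

For $S\subseteq U$, form the bipartite graph whose two sides are the rows of $[\bA_t\ \bB_t]$ and its columns indexed by the states and by $S$. The edges are the links. Let $\delta_t(S)$ be the number of rows missed by a maximum matching. The system has no dilation exactly when this number is zero. Lin's criterion takes the following form.

\begin{prop}[\cite{Lin,Ols}]\label{prop:lin}
A set $S$ is feasible at time $t$ if and only if $\delta_t(S)=0$ and $S$ meets $\Gamma_t(\cN)$ for every non-top linked SCC $\cN$ of $\D(\bA_t)$.
\end{prop}

We next record how the two conditions evolve.

\begin{defn}\label{def:gap}
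Functions $g_t:2^U\to\mathbb{Z}_{\geqslant0}$, indexed by consecutive times ending at $T$, form a deficiency sequence if

\noindent(a) $g_t(U)=0$;

\noindent(b) for $j\notin S$, the difference $g_t(S)-g_t(S\cup\{j\})$ is $0$ or $1$, and it does not increase when $S$ is enlarged;

\noindent(c) $g_t(S)\leqslant g_{t+1}(S)$ for all $S$.
\end{defn}

\begin{lem}\label{lem:gap}
The functions $\delta_t$ form a deficiency sequence. If $\Gamma_s\supseteq\cdots\supseteq\Gamma_T$ are non-empty subsets of $U$, then the indicator functions of $S\cap\Gamma_t=\emptyset$ also form one.
\end{lem}
\begin{proof}
For $\delta_t$, property (a) follows from Proposition~\ref{prop:lin}. The maximum matching size, as a function of the set of columns, is the rank function of a matroid \cite{EF}, which gives (b). Deleting edges cannot enlarge a maximum matching, which gives (c). The second statement is immediate from the definition.
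\end{proof}

\begin{lem}\label{lem:chains}
The pairs $(t,\cN)$, with $\cN$ a non-top linked SCC at time $t$, can be partitioned into chains $(s,\cN_s),(s+1,\cN_{s+1}),\ldots,(T,\cN_T)$ such that
\[
\Gamma_s(\cN_s)\supseteq\cdots\supseteq\Gamma_T(\cN_T)\neq\emptyset .
\]
The starting time $s$ may differ between chains.
\end{lem}
\begin{proof}
Let $\cN$ be non-top linked at time $t<T$. No edge enters $\cN$ at time $t+1$ either. Hence $\cN$ contains a non-top linked SCC $\cN'$ of $\D(\bA_{t+1})$, and $\Gamma_{t+1}(\cN')\subseteq\Gamma_t(\cN)$. Choose one such $\cN'$ as the successor of $\cN$. The SCCs at time $t$ are disjoint, so their successors are distinct. Following successors gives the chains. The last set is non-empty by Proposition~\ref{prop:lin}.
\end{proof}

\section{Dilations and Random Greedy Selection}\label{sec:greedy}
Assume for now that all costs are positive. Zero costs are handled in the proof of Theorem~\ref{th:upper}. The \emph{class} of input $j$ is $\kappa(j)=\lceil\log p(j)\rceil$. Order the inputs by increasing class, and uniformly at random within each class. This order $\prec$ is drawn once and is kept for all times.

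Let $U_{\prec j}$ be the set of inputs preceding $j$. For a deficiency sequence $g_t$, define the \emph{greedy set}
\begin{equation}\label{eq:greedy}
G_t=\{j: g_t(U_{\prec j}\cup\{j\})<g_t(U_{\prec j})\}.
\end{equation}
The differences in \eqref{eq:greedy} telescope, so $|G_t|=g_t(\emptyset)$. By (b), each member of $G_t$ also lowers $g_t$ when it is added to only the earlier members of $G_t$. Therefore $g_t(G_t)=0$.

The set $G_t$ may change many times. The next lemma controls all these changes together. For disjoint $\Lambda,S\subseteq U$, call $j\in S$ \emph{critical} for $(\Lambda,S)$ if, for at least one $t$,
\begin{equation}\label{eq:crit}
g_t(\Lambda\cup S\setminus\{j\})>g_t(\Lambda\cup S).
\end{equation}

\begin{lem}\label{lem:critical}
At most $g_T(\Lambda)$ inputs are critical for $(\Lambda,S)$.
\end{lem}
\begin{proof}
List the critical inputs as $j_1,\ldots,j_r$ so that \eqref{eq:crit} holds for $j_i$ at time $t_i$, with $t_1\leqslant\cdots\leqslant t_r$. Put $S_i=S\setminus\{j_1,\ldots,j_i\}$ and $t_0=t_1$. Since $S_i\subseteq S\setminus\{j_i\}$, properties (b) and (c) give
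\[
g_{t_i}(\Lambda\cup S_i)\geqslant g_{t_i}(\Lambda\cup S_{i-1})+1\geqslant g_{t_{i-1}}(\Lambda\cup S_{i-1})+1 .
\]
Hence $r\leqslant g_{t_r}(\Lambda\cup S_r)\leqslant g_T(\Lambda)$.
\end{proof}

\begin{theorem}\label{th:greedy}
Let $g_t$ be a deficiency sequence, let the costs be positive, and let $g_T(I)=0$. Then
\[
\E\,p\Big(\bigcup_tG_t\Big)\leqslant4H_m\,p(I).
\]
For unit costs, the left side is at most $\sum_{i=1}^m\min\{1,|I|/i\}$.
\end{theorem}
\begin{proof}
Fix a class $\kappa$ and let $\Lambda$ be the union of the lower classes. Since $g_T(\Lambda\cup I)=0$, property (b) gives $g_T(\Lambda)\leqslant|I\setminus\Lambda|$.

Condition on the set $S$ of the first $i$ inputs of class $\kappa$. The last of them is uniformly distributed on $S$. It lies in $\bigcup_tG_t$ exactly when it is critical for $(\Lambda,S)$, and the set of critical inputs does not depend on the order within $S$. By Lemma~\ref{lem:critical}, the probability of this event is at most $\min\{1,|I\setminus\Lambda|/i\}$. For unit costs there is only one class, and summing over $i$ proves the second claim.

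In general, an input of class $\kappa$ costs at most $2^\kappa$. The expected cost is therefore at most
\[
H_m\sum_{\kappa\in\mathbb{Z}}2^\kappa\,|\{j\in I:\kappa(j)\geqslant\kappa\}|=H_m\sum_{j\in I}2^{\kappa(j)+1},
\]
and $2^{\kappa(j)+1}\leqslant4p(j)$.
\end{proof}

Applying Theorem~\ref{th:greedy} to $\delta_t$ and to every chain separately gives the ratio $4\Delta H_m$, an online counterpart of the bound in \cite{MCB}. The next section reduces $\Delta$ to $\log\Delta$.

\section{Online Algorithm for minCCIS}\label{sec:alg}
Algorithm~\ref{alg:main} has two stages at each time. The first selects the greedy set of $\delta_t$. The second maintains a fractional cover $y$ of the non-top linked SCCs and rounds it at random. If the rounding misses a set $\Gamma=\Gamma_t(\cN)$, the algorithm selects the \emph{leader} of $\Gamma$, which is its first input in the order $\prec$. By Proposition~\ref{prop:lin}, the resulting set is always feasible. The algorithm is stated with a known bound $\hat\Delta\geqslant\Delta$, a requirement that we remove later.

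\begin{algorithm}[t]
\caption{Pseudo code for solving Problem~\ref{prob:online}}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input:} positive costs, a bound $\hat\Delta$, and the systems $(\bA_t,\bB_t)$ one at a time
\State Draw $\prec$; set $\lambda\gets\lceil\ln\hat\Delta\rceil$
\State $y\gets0$, $y^{-1}\gets0$, $R_{-1}\gets\emptyset$, $I_{-1}\gets\emptyset$
\For{$t=0,1,\ldots$}
\State Compute the greedy set $G_t$ of $\delta_t$ by \eqref{eq:greedy}
\While{some $\Gamma=\Gamma_t(\cN)$ has $\sum_{j\in\Gamma}y_j<1$}
\State $\gamma\gets\min_{j\in\Gamma}p(j)$
\State $y_j\gets y_j+\frac{\gamma}{p(j)}\big(y_j+\frac1m\big)$ for all $j\in\Gamma$\label{step:update}
\EndWhile
\State $y^t\gets y$
\State Mark each $j$ independently with probability $\min\{1,\lambda(y^t_j-y^{t-1}_j)\}$
\State $R_t\gets R_{t-1}\cup\{\text{inputs marked at time }t\}$
\State $J_t\gets$ leaders of the sets $\Gamma_t(\cN)$ disjoint from $R_t$
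\State $I_t\gets I_{t-1}\cup G_t\cup R_t\cup J_t$
\EndFor
\Statex \textbf{Output:} the set $I_t$ at each time $t$
\end{algorithmic}
\end{algorithm}

The vectors $y^t$ are deterministic. Put $Y=\sum_jp(j)y^T_j$. The following estimate is standard \cite{BN}, and we include its short proof.

\begin{lem}\label{lem:frac}
We have $Y\leqslant2\log(2m+2)\,p^\star$. Step~\ref{step:update} is executed at most $m\log(2m+2)$ times in total.
\end{lem}
\begin{proof}
An execution multiplies $1+my_j$ by $1+\gamma/p(j)\leqslant2$ for each $j\in\Gamma$, and these coordinates satisfy $y_j<1$ beforehand. Thus $1+my_j\leqslant2m+2$ at all times. For a cheapest $j\in\Gamma$ the factor is exactly $2$, which bounds the number of executions.

An execution raises $\sum_jp(j)y_j$ by $\gamma\sum_{j\in\Gamma}(y_j+1/m)\leqslant2\gamma$. The set $I^\star$ meets $\Gamma$, and $\log(1+\xi)\geqslant\xi$ for $0\leqslant\xi\leqslant1$. So the execution raises $\sum_{j\in I^\star}p(j)\log(1+my_j)$ by at least $\gamma$. This sum starts at zero and never exceeds $p^\star\log(2m+2)$.
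\end{proof}

The rounding misses a given set with probability at most $1/\hat\Delta$. A union bound over time would bring $T$ into the ratio. We avoid it by charging each period in which a chain is missed to the input that ends the period.

\begin{lem}\label{lem:leaders}
$\E\,p\big(\bigcup_tJ_t\big)\leqslant(4H_m+2)\,p^\star+2\lambda Y$.
\end{lem}
\begin{proof}
Fix a chain from Lemma~\ref{lem:chains}, with sets $\Gamma_s\supseteq\cdots\supseteq\Gamma_T$. Let $\ell_t$ be the leader of $\Gamma_t$ and let $\gamma_t=\min_{j\in\Gamma_t}p(j)$. Then $\gamma_t$ is nondecreasing, and $p(\ell_t)\leqslant2\gamma_t$ because $\ell_t$ lies in the lowest class present in $\Gamma_t$. Let $F_t$ be the event $R_t\cap\Gamma_t=\emptyset$. It is independent of $\prec$, and
\begin{equation}\label{eq:miss}
\Pr(F_t)\leqslant\exp\Big(-\lambda\sum_{j\in\Gamma_t}y^t_j\Big)\leqslant1/\hat\Delta .
\end{equation}
Count each input selected for this chain at the first time $t$ at which the chain contributes it to $J_t$. Then $F_t$ holds, and there are two cases.

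\emph{Case 1: $t=s$ or $\ell_t\neq\ell_{t-1}$.} The leader only moves forward in $\prec$, so each leader has exactly one such time. Apply Theorem~\ref{th:greedy} to the indicator functions in Lemma~\ref{lem:gap}, with $I$ consisting of a cheapest member of $\Gamma_T$. The greedy sets are $\{\ell_t\}$, so the distinct leaders have expected total cost at most $4H_m\gamma_T$. By \eqref{eq:miss} and independence, Case~1 costs at most $4H_m\gamma_T/\hat\Delta$ in expectation.

\emph{Case 2: $t>s$ and $\ell_t=\ell_{t-1}$.} This input was not contributed at time $t-1$, so $F_{t-1}$ does not hold. Thus $t$ begins a maximal run of consecutive times at which the chain is missed. Each run accounts for at most one input of Case~2.

If the run reaches $T$, charge $2\gamma_T\geqslant p(\ell_t)$ to the event $F_T$. Otherwise, let $\tau$ be the first time after the run. Then $F_{\tau-1}$ holds and $F_\tau$ does not. Since $\Gamma_\tau\subseteq\Gamma_{\tau-1}$, some $j\in\Gamma_\tau$ is marked at time $\tau$. Charge $2p(j)\geqslant2\gamma_t\geqslant p(\ell_t)$ to the pair $(\tau,j)$. The marks at time $\tau$ are independent of $F_{\tau-1}$. Hence the expected cost of Case~2 is at most
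\[
\frac{2\gamma_T}{\hat\Delta}+\frac{2\lambda}{\hat\Delta}\sum_{\tau=s+1}^{T}\ \sum_{j\in\Gamma_\tau}p(j)\,(y^\tau_j-y^{\tau-1}_j).
\]

Now sum over the chains. At each time, an input belongs to the sets of fewer than $\hat\Delta$ chains. The double sums therefore total at most $\hat\Delta Y$. Also, $I^\star$ meets the last set of every chain, so the numbers $\gamma_T$ total at most $\hat\Delta p^\star$. The bound follows.
\end{proof}

\begin{theorem}\label{th:upper}
Online minCCIS with non-negative rational costs has a randomized $O(\log m\log\Delta)$-competitive algorithm. It takes polynomial time per step and needs no advance knowledge of $\Delta$.
\end{theorem}
\begin{proof}
First let the costs be positive and let $\hat\Delta\geqslant\Delta$ be known. We have $\E\,p(R_T)\leqslant\lambda Y$. Together with Theorem~\ref{th:greedy} and Lemmas~\ref{lem:frac} and~\ref{lem:leaders}, this gives
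\begin{equation}\label{eq:total}
\E\,p(I_T)\leqslant\big(8H_m+2+6\lceil\ln\hat\Delta\rceil\log(2m+2)\big)\,p^\star .
\end{equation}
Each step needs one SCC decomposition, $m+1$ maximum matchings and polynomially many updates of $y$. Each number $1+my_j$ is a product of polynomially many rationals of polynomial length. The running time is thus polynomial.

If $\Delta$ is unknown, take for $\hat\Delta$ the least number $2^{2^i}$, $i\geqslant0$, that bounds all the $\Delta_t$ seen so far. Restart the algorithm whenever this number changes, keeping the inputs already selected. The last system of each run has optimum at most $p^\star$. By \eqref{eq:total}, the run with index $i$ costs $O(2^i\log m)\,p^\star$ in expectation. The last index satisfies $2^i\leqslant2\log\Delta$, and summing over $i$ gives the claim.

Finally, suppose that some costs are zero. Select those inputs at time $0$, and select nothing else while they suffice. Once they do not, $p^\star$ is at least the least positive cost $p_0$. From then on, run the algorithm with every zero cost replaced by $p_0/m$. This at most doubles the optimum.
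\end{proof}

\section{Lower Bound for Online minCCIS}\label{sec:lower}
In the offline problem the factor $\log\Delta$ is due to NP-hardness, and it disappears with unlimited computation. We now show that online it does not disappear. We first construct the system and a random failure sequence. We then bound the optimum and the cost of an arbitrary algorithm.

Fix integers $a,L\geqslant1$. Let $W=\F_2^a$, with unit vectors $e_1,\ldots,e_a$ and the usual bilinear form $\langle\cdot,\cdot\rangle$. A \emph{site} is a pair $c=(\alpha,\beta)\in W\times W$, so there are $k=4^a$ sites. An \emph{$(i,j)$-square} is a set
\[
Q=\{\alpha,\alpha+e_i\}\times\{\beta,\beta+e_j\}.
\]
For fixed $i$ and $j$, these squares partition the sites into $k/4$ sets.

The times after $t=0$ are called \emph{rounds}. They are indexed by the triples $(r,i,j)$ with $1\leqslant r\leqslant L$ and $1\leqslant i,j\leqslant a$, in lexicographic order. Round $(r,i,j)$ belongs to \emph{block} $h=(r-1)a+i$. There are $aL$ blocks of $a$ rounds each.

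\emph{Inputs.} There is a hub input, and there is one input $(c,w,v_1,\ldots,v_L)$ for each site $c$, each \emph{tag} $w\in\{0,1\}^{aL}$ and all $v_1,\ldots,v_L\in W$. This makes $1+4^{a(L+1)}$ inputs. All have unit cost.

\emph{States.} There is a hub state, influenced only by the hub input. The other states are \emph{tests}. For each round $(r,i,j)$, in block $h$, there is one test for every choice of an $(i,j)$-square $Q$, a string $\sigma\in\{0,1\}^h$, a vector $\psi\in W$ and a map $\pi:Q\to\F_2$. The inputs linked to this test are those $(c,w,v_1,\ldots,v_L)$ for which
\begin{equation}\label{eq:link}
c\in Q,\quad w\text{ begins with }\sigma,\quad\langle\psi,v_r\rangle\neq\pi(c).
\end{equation}
Every state has a self-loop, and initially the hub state has an edge to every test. There are no other links.

Only edges from the hub state to tests will fail. A test whose edge has failed is \emph{exposed}. The self-loops give $\delta_t\equiv0$. By Proposition~\ref{prop:lin}, a set is feasible exactly when it contains the hub input and an input linked to each exposed test.

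\emph{Failures.} Draw a tag $w^\star$ and vectors $z^r_{ij}\in W$, one for each round, all uniformly and independently. In round $(r,i,j)$, expose those tests of the round for which $w^\star$ begins with $\sigma$ and
\begin{equation}\label{eq:expose}
\sum_{c\in Q}\pi(c)\neq\langle\psi,z^r_{ij}\rangle .
\end{equation}
For each $Q$ and $\psi$, eight maps $\pi$ satisfy \eqref{eq:expose}. The total number of exposed tests is therefore
\begin{equation}\label{eq:count}
La^2\cdot\frac k4\cdot2^a\cdot8=2La^28^a .
\end{equation}

\begin{lem}\label{lem:opt}
For every outcome of the random choices, the last system is structurally controllable and $p^\star\leqslant k+1$.
\end{lem}
\begin{proof}
For a site $c=(\alpha,\beta)$ put
\[
s_r(c)=\sum_{i,j}\alpha_i\beta_j\,z^r_{ij}\in W .
\]
Select the hub input and the $k$ inputs $(c,w^\star,s_1(c),\ldots,s_L(c))$. The map $s_r$ is bilinear in $(\alpha,\beta)$, so $\sum_{c\in Q}s_r(c)=z^r_{ij}$ for every $(i,j)$-square $Q$. For an exposed test, \eqref{eq:expose} now implies $\langle\psi,s_r(c)\rangle\neq\pi(c)$ for some $c\in Q$. By \eqref{eq:link}, the selected input at that site is linked to the test.
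\end{proof}

The map $s_r$ is the encoding of the $a^2$ vectors $z^r_{ij}$ by a product of two Hadamard codes. Each of these vectors can be recovered from any one of $k/4$ disjoint squares, although a site stores only one vector for each $r$. Thus one new vector forces purchases in many squares at once, as the next lemma shows.

Call an input \emph{live} in block $h$ if the first $h$ bits of its tag agree with those of $w^\star$. The hub input is never live.

\begin{lem}\label{lem:square}
Consider a deterministic algorithm and a round $(r,i,j)$ in block $h$. Condition on the first $h$ bits of $w^\star$ and on the vectors $z$ of all earlier rounds. Let $Q$ be an $(i,j)$-square whose sites carry at most $a$ live selected inputs in total before the round. With probability at least $1/2$, the algorithm must select a new input at a site of $Q$ in this round.
\end{lem}
\begin{proof}
The conditioning determines the inputs selected so far and which of them are live. It leaves $z=z^r_{ij}$ uniform on $W$. For $c\in Q$, let $V_c$ be the set of values $v_r$ of the live selected inputs at $c$. Only live inputs at sites of $Q$ are linked to the tests on $Q$ exposed in this round. It therefore suffices to find $\psi$ and $\pi$ that satisfy \eqref{eq:expose} and
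\begin{equation}\label{eq:avoid}
\langle\psi,v\rangle=\pi(c)\quad\text{for all }c\in Q,\ v\in V_c .
\end{equation}

If some $V_c$ is empty, take $\psi=0$, and let $\pi$ be $1$ at this site and $0$ at the other three.

Otherwise choose $b_c\in V_c$ for each $c\in Q$. Let $Z$ be the span of the vectors $v+b_c$, for $c\in Q$ and $v\in V_c$. Its dimension is at most $a-4$. So, with probability at least $15/16$, the vector $z+\sum_cb_c$ lies outside $Z$. In that case some $\psi$ is orthogonal to $Z$ and satisfies $\langle\psi,z+\sum_cb_c\rangle=1$. With $\pi(c)=\langle\psi,b_c\rangle$, both \eqref{eq:expose} and \eqref{eq:avoid} hold.
\end{proof}

An algorithm can escape Lemma~\ref{lem:square} by holding many live inputs. This is also expensive, because on average half of them cease to be live in each new block.

\begin{lem}\label{lem:cost}
On the random failure sequence, every deterministic algorithm selects at least $a^2Lk/16$ inputs in expectation.
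\end{lem}
\begin{proof}
Let $P_h$ be the number of inputs selected during block $h$, let $P_0$ be the number selected at time $0$, and put $P=\sum_hP_h$. Let $X_h$ be the number of live selected inputs at the end of block $h$, and put $X_0=P_0$. The $h$th bit of $w^\star$ is independent of everything revealed before block $h$. Hence $\E X_h\leqslant\frac12\E X_{h-1}+\E P_h$, and summing gives
\begin{equation}\label{eq:live}
\sum_h\E X_h\leqslant2\,\E P .
\end{equation}

Before any round of block $h$, at most $X_h/a$ of the $k/4$ squares of that round carry more than $a$ live selected inputs. The squares are disjoint, so the purchases forced by Lemma~\ref{lem:square} are distinct. The expected number of purchases in the round is thus at least $\frac12(k/4-\E X_h/a)$. Sum over the $a$ rounds of each of the $aL$ blocks and use \eqref{eq:live}:
\[
\E P\geqslant\frac{a^2Lk}{8}-\frac12\sum_h\E X_h\geqslant\frac{a^2Lk}{8}-\E P .\qedhere
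\]
\end{proof}

\begin{theorem}\label{th:lower}
Let $m\geqslant2^{16}$ and $(\log m)^2\leqslant\Delta\leqslant m$. On instances with $m$ inputs and parameter at most $\Delta$, every randomized algorithm for online minCCIS has competitive ratio at least
\[
2^{-12}\log m\,\log\Delta ,
\]
regardless of its running time. This holds even if all costs are one, every state keeps a self-loop, $\bB$ never changes and $n\leqslant m^2$.
\end{theorem}
\begin{proof}
Take
\[
a=\Big\lfloor\frac{\log\Delta}{8}\Big\rfloor,\qquad L=\Big\lfloor\frac{\log m-1}{2a}\Big\rfloor-1 .
\]
Since $256\leqslant\Delta\leqslant m$, we have $a\geqslant1$ and $\frac1{16}\log\Delta\leqslant a\leqslant\frac18\log m$. Consequently,
\[
\tfrac18\log m\leqslant\tfrac12(\log m-1)-2a\leqslant aL\leqslant\tfrac12\log m .
\]
The construction uses $1+4^{a(L+1)}\leqslant1+m/2$ inputs. Add inputs without links to reach exactly $m$.

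We have $a\leqslant2^{a-1}\leqslant\frac12\Delta^{1/8}$. By \eqref{eq:count}, the number of exposed tests is at most
\[
a\,(\log m)\,8^a\leqslant\tfrac12\Delta^{1/8}\Delta^{1/2}\Delta^{3/8}=\Delta/2 .
\]
Thus $\Delta_t\leqslant\Delta$ at all times. The number of all tests is at most $2\cdot2^{aL}$ times the number of exposed tests. Hence $n\leqslant1+\Delta\sqrt m\leqslant m^2$.

Apply Lemma~\ref{lem:cost} to each fixed outcome of the random choices of the algorithm, and average. Some fixed failure sequence then has expected cost at least $a^2Lk/16$. Its optimum is at most $2k$ by Lemma~\ref{lem:opt}. The ratio is at least $a\cdot aL/32\geqslant2^{-12}\log m\log\Delta$.
\end{proof}

Theorems~\ref{th:upper} and~\ref{th:lower} show that the optimal randomized ratio in this range is $\Theta(\log m\log\Delta)$.

In online set cover, elements are requested one at a time, and each must be covered on arrival by an irrevocably chosen set.

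\begin{cor}\label{cor:osc}
Let $m\geqslant2^{16}$ and $(\log m)^2\leqslant N\leqslant m$. There is a family of $m$ sets of unit cost on at most $m^2$ elements with the following property. Every randomized online set cover algorithm has ratio at least $2^{-12}\log m\log N$ on some fixed sequence of at most $N$ requests, even if it knows the family in advance and has unlimited computation.
\end{cor}
\begin{proof}
Use the construction with $\Delta=N$. The elements are the states, and the sets are the columns of $\bB$. Request the hub state, and then the tests as they are exposed. Covering these requests is the same as maintaining a feasible input set.
\end{proof}

For $N=m$ the bound also has the order of $\log m$ times the logarithm of the size of the whole universe, which is the ratio achieved in \cite{AAABN}.

\section{Special Cases}\label{sec:cases}
We begin with irreducible systems, that is, systems with a strongly connected state digraph. For these, minCCIS can be solved in polynomial time (see \cite{MCB}).

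\begin{cor}\label{cor:irr}
Let $1\leqslant d\leqslant m$. On instances with unit costs, $\D(\bA_T)$ irreducible and $p^\star=d$, the optimal randomized competitive ratio is exactly $1+H_m-H_d$. It is attained in polynomial time without knowing $d$.
\end{cor}
\begin{proof}
All the digraphs $\D(\bA_t)$ are irreducible. Let $\eta_t(S)$ be $1$ if no input in $S$ has a link at time $t$, and $0$ otherwise. Put $g_t=\max\{\delta_t,\eta_t\}$. Then $S$ is feasible exactly when $g_t(S)=0$. We have $g_t=\delta_t$ if $\delta_t(\emptyset)\geqslant1$, and $g_t=\eta_t$ otherwise. Both $\delta_t$ and $\eta_t$ are nondecreasing in $t$, so $g_t$ is a deficiency sequence. By Theorem~\ref{th:greedy}, selecting its greedy sets has expected cost at most
\[
\sum_{i=1}^m\min\{1,d/i\}=d\,(1+H_m-H_d).
\]

For the lower bound, let the state digraph be a star with $d+1$ leaves, edges in both directions and no self-loops. Then $\delta_0(\emptyset)=d$. Link every input to every state. Let the inputs lose all their links one after another, in uniformly random order, until $d$ remain. A set is feasible exactly when it contains at least $d$ surviving inputs. When $i>d$ inputs survive, the next to fail is a selected one with probability at least $d/i$. The last $d$ inputs must also be selected. The expected cost is therefore at least $d+\sum_{i>d}d/i$.
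\end{proof}

Next consider dedicated inputs, where each input influences at most one state, and deterministic algorithms.

\begin{cor}\label{cor:det}
For dedicated inputs with arbitrary costs, the optimal randomized ratio is $\Theta(\log m)$. The optimal deterministic ratio is exactly $m$, both for dedicated inputs and in general.
\end{cor}
\begin{proof}
Dedicated inputs have $\Delta=2$, so Theorem~\ref{th:upper} gives $O(\log m)$. In the complex network example of Section~\ref{sec:intro}, let the input links fail in random order until one remains. The calculation above with $d=1$ gives the lower bound $H_m$. Against a deterministic algorithm, always remove the link of a selected input, until one link remains. This forces cost $m$ while $p^\star=1$.

For the deterministic upper bound, add inputs in order of increasing cost whenever the current set is infeasible. No added input costs more than the most expensive member of $I^\star$. The total is thus at most $mp^\star$.
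\end{proof}

Theorem~\ref{th:lower} does not cover constant $\Delta$. In that case the approach of \cite{Kor} gives a matching bound for polynomial time algorithms. We use Trevisan's theorem \cite{Tre}: for every sufficiently large constant $b$, unweighted set cover with sets of size at most $b$ is NP-hard to approximate within $\ln b-O(\ln\ln b)$.

\begin{prop}\label{prop:const}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $\Delta$ be a sufficiently large constant. No randomized algorithm with polynomial time per step is $\frac1{20}\log m\log\Delta$-competitive on all unit cost instances with parameter at most $\Delta$.
\end{prop}
\begin{proof}
Suppose that such an algorithm exists. Take a set cover instance with $\mu\geqslant2$ sets of size at most $\Delta-1$ and optimum $k$, and put $D=\lceil\log\mu\rceil$. Create a state with a self-loop for each element. For each set and each tag in $\{0,1\}^D$, create an input linked to the elements of the set. Then $\log m\leqslant2D$.

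Draw a uniform tag $w^\star$. At time $h=1,\ldots,D$, remove the links of all inputs whose tag differs from $w^\star$ in bit $h$. We have $p^\star=k$. The $X_h$ surviving selected inputs at time $h$ give a set cover. As in \eqref{eq:live}, $\sum_h\E X_h$ is at most twice the expected cost. Hence
\[
\E\min_hX_h\leqslant\frac2D\cdot\frac{\log m\log\Delta}{20}\,k\leqslant\frac{\log\Delta}{5}\,k .
\]
With probability at least $1/2$, we obtain a cover of size at most $\frac25k\log\Delta<0.6\,k\ln\Delta$. For large $\Delta$, repetition and Trevisan's theorem give $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proof}

\begin{rem}
Theorem~\ref{th:upper} needs the assumption that links are not restored. In Section~\ref{sec:lower}, take the construction for $\Delta=m$, expose the tests one at a time, and restore each edge before the next one fails. Then $\Delta_t=2$ throughout, yet the ratio against the cheapest set feasible at all times is still $\Omega(\log^2m)$.
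\end{rem}

\begin{rem}
Transposing $(\bA_t,\bC_t)$ turns structural observability into structural controllability. Every result above therefore also holds for online output selection, with $m$ the number of candidate outputs.
\end{rem}

\begin{rem}
The dynamics enter the proofs only through Proposition~\ref{prop:lin}. The results thus hold for discrete time systems as well, with controllability defined by the Kalman rank condition.
\end{rem}

\section{Conclusion}\label{sec:conclu}
We considered the cost of keeping a system structurally controllable under a fixed but unknown sequence of permanent link failures. One random order of the inputs handles all dilations within a factor $4H_m$ (Theorem~\ref{th:greedy}). Combined with a rounded fractional cover, it gives an $O(\log m\log\Delta)$-competitive polynomial time algorithm (Theorem~\ref{th:upper}). For $(\log m)^2\leqslant\Delta\leqslant m$, no randomized algorithm improves this order, however long it computes (Theorem~\ref{th:lower}).

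For smaller $\Delta$ and unlimited computation, our bounds are $\Omega(\log m)$ and $O(\log m\log\Delta)$, which differ by a factor $O(\log\log m)$. We leave this range open, as well as the range in which $\Delta$ is superpolynomial in $m$.

\end{document}
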